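\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\F}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\begin{document}
\title{A Dichotomy for Acyclic Network Coding with Fixed Integer Rates and Linear Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a finite field, independent sources with integer rates, and a list of linear functions of the source symbols. Consider the directed acyclic networks with unit-capacity links and any number of terminals, each demanding one function from the list. Sum-networks, multi-session multicast and nested message sets are patterns of this kind. We determine every pattern for which solvability is decidable. First discard the part of each source on which no demand depends. If at most two symbols remain, or if every demand consists of all remaining symbols, then solvability is decidable in polynomial time and scalar linear codes over an extension field suffice. Every other pattern can simulate the general network coding problem. For each such pattern, solvability is undecidable for vector linear codes, for arbitrary block codes, and in the asymptotic sense. Scalar linear solvability is NP-hard, and linear codes are insufficient.
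\end{abstract}

\section{Introduction}
When all terminals of a network want all source messages, a maximum-flow computation decides whether their demands can be met, and linear codes meet them whenever any code does \cite{ACLY,LYC}. Much later work looks for conditions of the same quality when the terminals want different messages, or a function of the messages.

For an unbounded number of terminals, such conditions are known for the sum of two unit-rate sources \cite{Rama} and for two unit-rate multicast sessions \cite{WS,SCFY}. For the sum of three sources, Shenvi and Dey \cite{SD} settled the case of three terminals. Song, Yuen, Cai and Feng \cite{SYCF,SCYF} allowed any number of terminals. By region decomposition, they obtained a polynomial-time criterion for scalar linear solvability of the \emph{terminal-separable} networks, and left general sum-networks open. This raises the question of how far the program can go: for which rates and demands does a checkable solvability condition exist?

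Several negative results are known. Rasala Lehman and Lehman \cite{LL} classified scalar linear problems with an unbounded number of messages, and B\'erczi-Kov\'acs and Kir\'aly \cite{BK} proved NP-hardness for three nested layers. General network coding reduces to sum-networks \cite{RD}, to two unicast sessions \cite{KATW}, and to two nested messages \cite{CG}. In those reductions the number of sources or the rates vary with the instance. Li \cite{Li} proved that general solvability is undecidable, and K\"uhne and Yashfe \cite{KY} and Yashfe \cite{Ya} proved related results for matroids. Their rank-three constructions essentially cover three messages that can each be demanded separately. They do not address a prescribed list of demands.

In this paper, we answer the question for all independent sources with fixed integer rates and all fixed lists of linear demands, on acyclic networks with unit-capacity links and arbitrarily many terminals. The question is posed in the style of Schaefer's dichotomy \cite{Sch}. Once irrelevant source symbols are removed, the only decidable cases are multicast and total rate at most two, and both are polynomial. Each remaining case simulates all of network coding. This includes two sessions of rates $1$ and $2$ with nested demands, even from a single source. It also includes multicasting any non-injective linear function that depends on each of $k\ge3$ unit-rate sources.

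The positive half is a short application of known methods. The new work is the negative half. We show that every remaining pattern can force the same configuration of three signals, against arbitrary nonlinear codes. We then show that this configuration can divide one source symbol into arbitrarily many pieces and impose any functional dependencies among them.

Section II sets up the model, and Section III treats the tractable patterns. Section IV contains the simulation and the main theorem. Section V discusses their scope. Two longer proofs appear in the appendices.

\section{Models and Notations}
Let $\F$ be a finite field with $q$ elements and characteristic $p$. We write $[k]=\{1,\dots,k\}$.

\begin{defn}[Pattern]
A \emph{pattern} $\cP$ consists of positive integers $r_1,\dots,r_k$ and a non-empty set $\cD$ of non-zero subspaces of $V=\F^r$, where $r=\sum_i r_i$. We write $V=V_1\oplus\dots\oplus V_k$, where $V_i$ is the $i$th block of $r_i$ coordinates. A \emph{$\cP$-network} is a finite directed acyclic graph, with parallel links allowed, that has sources $s_1,\dots,s_k$ and any number of terminals. Each terminal is labelled by a \emph{demand} $D\in\cD$.
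\end{defn}

The source symbols $X_1,\dots,X_r$ are independent and uniform on $\F^m$. For $v\in V$, put $X_v=\sum_jv_jX_j$. Source $s_i$ knows $X_v$ for all $v\in V_i$, and a terminal with demand $D$ wants $X_v$ for all $v\in D$. For example, the sum-networks of \cite{SYCF} have $r_i=1$ and $\cD=\{\langle(1,\dots,1)\rangle\}$. In an \emph{$(m,\ell)$-code}, each link carries an element of $\F^\ell$ that is a function of the inputs of its tail.

\begin{defn}[Solvability]\label{notions}
A $\cP$-network is
\begin{itemize}
\item[(1)] \emph{scalar solvable} if, for some finite extension $\mathbb K$ of $\F$, a $\mathbb K$-linear code with source symbols and link symbols in $\mathbb K$ meets all demands;
\item[(2)] \emph{linearly solvable} if, for some $m$, an $\F$-linear $(m,m)$-code meets all demands;
\item[(3)] \emph{solvable} if, for some $m$, an arbitrary $(m,m)$-code meets all demands without error;
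\item[(4)] \emph{asymptotically solvable} if it has a sequence of $(m,\ell)$-codes with $m/\ell\to1$ and error probability tending to zero.
\end{itemize}
\end{defn}

Each notion implies the next. The codes considered in \cite{SYCF} are scalar.

Let $D_*$ be the sum of all members of $\cD$. We call $\cP$ \emph{reduced} if $D_*$ projects onto every $V_i$. Replacing each $V_i$ by the projection of $D_*$, and treating a source left with rate zero as an ordinary node, gives a reduced pattern. This changes none of the four notions. Indeed, the discarded symbols can be fixed, to zero in (1)--(3) and to a value that minimizes the error probability in (4). We consider only reduced patterns from now on.

\begin{defn}[Simple Pattern]
A reduced pattern is \emph{simple} if $r\le2$ or $\cD=\{V\}$.
\end{defn}

All converse arguments use the following object. Take a sequence of codes as in (4), on a network with link set $E$. For $A\subseteq V\cup E$, divide the joint entropy of the corresponding symbols by $m\log q$. Along a subsequence these numbers converge, for all $A$, to values $h(A)$. We call $h$ a \emph{profile} of the network. For a zero-error $(m,m)$-code, we use its own normalized entropy function.

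A profile is monotone and submodular. It is also \emph{almost entropic}, that is, it lies in the closure of the set of entropy functions. This closure is a convex cone \cite{ZY}. It is therefore preserved by scaling and by conditioning, since a conditional entropy function is an average of entropy functions.

Commas denote unions. We put $h(B|A)=h(A,B)-h(A)$, and write $A\to B$ if $h(B|A)=0$. We have $h(U)=\dim U$ for each subspace $U$, and $h(e)\le1$ for each link $e$. The inputs of a node determine its outgoing links. By Fano's inequality, the inputs of a terminal determine its demand.

\begin{rem}\label{facts}
We use two elementary facts.
\begin{itemize}
\item[(a)] If $A\to B$ and $h(A)\le h(B)$, then $B\to A$.
\item[(b)] If $h(W|C)=h(W)$ and $W\to A,B$, then $h(B|A,C)=h(B|A)$.
\end{itemize}
For (b), every $S$ with $W\to S$ satisfies
\[h(S|C)=h(W|C)-h(W|S,C)\ge h(W)-h(W|S)=h(S).\]
Apply this to $S=A$ and to $S=A\cup B$.
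\end{rem}

\section{Region Decomposition and Simple Patterns}
In this section, each source $s_i$ is given $r_i$ imaginary incoming \emph{source links}, which carry its symbols. The second case of the proof below adapts the region decomposition of \cite{SCFY,SYCF}, which has its origin in \cite{FS}.

\begin{thm}\label{easy}
If $\cP$ is simple, there is a polynomial-time test such that every accepted $\cP$-network is scalar solvable and no rejected one has a profile.
\end{thm}
\begin{IEEEproof}
If $r=1$, then $\cD=\{V\}$. So there are two cases.

\emph{Case 1: $\cD=\{V\}$.} Give the $r$ source links a common tail $s$. Accept if the maximum flow from $s$ to each terminal is $r$. If the test fails, some set of fewer than $r$ links determines $V$, which is impossible in a profile. If it succeeds, the multicast theorem \cite{LYC} gives a scalar solution over every sufficiently large field. The source links carry a basis, and a change of basis makes them carry $X_1,\dots,X_r$.

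\emph{Case 2: $r=2$.} Call a one-dimensional subspace a \emph{point}. Give a terminal with demand $D$ one imaginary outgoing link for each vector of a basis of $D$. Mark each imaginary link with the point spanned by the vector it must carry. Delete all links that cannot be reached from a source link, as they carry constants. Reject if a terminal link is deleted.

Scan the links in topological order. Each source link starts a region. Any other link joins an existing region if all its incoming links lie in that region, and otherwise starts a new one. The first link of a region is its \emph{leader}, and it determines the whole region. The \emph{parents} of a region are the regions containing the incoming links of its leader. Every non-source region has at least two parents.

Reject if a region contains two different marks. Otherwise, label the regions in order of creation as follows.
\begin{itemize}
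\item A source region is labelled by its mark.
\item If all parents of a non-source region have the same label, the region inherits it. Reject if the region has a different mark.
\item Any other region is labelled by its mark if it has one, and by a new symbol if not.
\end{itemize}
Since there are at least two parents, induction shows that a new symbol is never inherited.

Suppose a profile exists. The leader of a region with mark $\lambda$ determines $\lambda$. By Remark \ref{facts}(a), it is also determined by $\lambda$. By induction, the leader of any region labelled by a point $\lambda$ is determined by $\lambda$. A rejection caused by a mark would thus give $\lambda\to\lambda'$ for distinct points, contradicting $h(\lambda,\lambda')=2$. An unreachable terminal is also impossible. So the test accepts.

Conversely, suppose the test accepts. Over a large extension $\mathbb K$, replace the new symbols by distinct points of $\mathbb K^2$ that differ from all marks. Let each link carry a non-zero vector from the label of its region, with the prescribed vectors on the imaginary links. Each non-source leader either receives its own point, or receives two distinct points, which span $\mathbb K^2$. This is a scalar solution.
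\end{IEEEproof}

\section{A Dichotomy for All Patterns}
In Subsections A--C, $\cP$ is a fixed reduced pattern that is not simple. Thus $r\ge3$ and $\cD\ne\{V\}$.

\subsection{Frames}
We build $\cP$-networks by two operations. To add a \emph{signal} whose \emph{parents} are some sources and earlier signals, we add a link between two new nodes. Its tail receives one link from the head of each parent signal, and $r_i$ links from each parent source $s_i$. To add the \emph{test} $A\Rightarrow D$, where $D$ is a sum of members of $\cD$, we add one terminal for each summand. Each of these terminals is fed in the same way by the sources and signals in $A$.

In every profile, a signal has $h$-value at most $1$ and is determined by its parents, and a test $A\Rightarrow D$ gives $A\to D$. When we construct codes, the feeding links simply carry copies.

\begin{lem}[Frame]\label{frame}
There is a $\cP$-network $G_0$ with signals $Y_1,Y_2,Z$, sets of signals $C,C'$, and sums $D,D'$ of members of $\cD$, that has the following properties.
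\begin{itemize}
\item[(1)] In every profile, $h(Y_1,Y_2,Z|C)=3$ and $h(Y_1,Z|C')=2$.
\item[(2)] In every profile,
\[C,D,Y_1\to Y_2,\quad C,D,Y_2\to Y_1,\quad C',D',Y_1\to Z.\]
\item[(3)] $G_0$ has a scalar solution over $\F$, called the \emph{standard code}, in which $C,Y_1,Y_2$ determine $D$ and $C',Y_1,Z$ determine $D'$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

All signals added to $G_0$ from now on are \emph{derived}: each parent is $Y_1$, $Y_2$, $Z$, or an earlier derived signal. A derived signal has \emph{type} $i\in\{1,2\}$ if its parents are $Y_i$ and $Z$. For a set $A$ of derived signals, define the tests
\begin{align*}
T_i(A)&:\ C\cup\{Y_i\}\cup A\Rightarrow D\qquad(i=1,2),\\
T_0(A)&:\ C'\cup\{Y_1\}\cup A\Rightarrow D'.
\end{align*}
We use $T_0(A)$ only when all members of $A$ have type $1$.

\begin{lem}\label{tests}
In every profile, $T_i(A)$ forces $A,Y_i\to Y_{3-i}$ for $i=1,2$, and $T_0(A)$ forces $A,Y_1\to Z$. Conversely, if $G_0$ uses the standard code and the stated functional dependence holds, then the terminals of the test can decode.
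\end{lem}
\begin{IEEEproof}
By Lemma \ref{frame}(2), $T_i(A)$ gives $C,A,Y_i\to Y_{3-i}$. By Lemma \ref{frame}(1), Remark \ref{facts}(b) applies with $W=\{Y_1,Y_2,Z\}$, and it removes $C$. For $T_0(A)$, use $C'$ and $W=\{Y_1,Z\}$. The converse follows from Lemma \ref{frame}(3).
\end{IEEEproof}

The rest of the construction uses $\cP$ only through this lemma and the independence of $Y_1,Y_2,Z$.

\subsection{Three Gadgets}
Given a profile, put
\[z(A)=h(A|Y_1,Y_2),\qquad z(B|A)=z(A,B)-z(A).\]
Thus $z(A)$ measures how much of $Z$ is present in $A$. We have $z(Z)=1$, and $z(A|Z)=0$ for derived $A$. If all members of $A$ have type $i$, then $z(A)=h(A|Y_i)$ by Remark \ref{facts}(b).

\begin{lem}\label{gadgets}
The following gadgets force the stated relations in every profile.
\begin{itemize}
\item[(1)] \emph{Implication from $A$ to $P$.} Let the members of $A$ have type $i$, and let $P$ have type $3-i$. The test $T_i(A\cup\{P\})$ forces $z(P|A)=0$.
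\item[(2)] \emph{Spanning.} Let the members of $A$ have type $1$. The test $T_0(A)$ forces $z(A)=1$.
\item[(3)] \emph{Packing.} Let $P_1,\dots,P_t$ have type $1$. For each $j$, add a new signal $R_j$, called a \emph{filter}, with parents $P_j$ and $Y_2$. The tests $T_1(\{R_j\})$ for $j\in[t]$, together with $T_2(\{R_1,\dots,R_t\})$, force
\[\sum_{j=1}^t\bigl(1-z(P_j)\bigr)\ge1.\]
\end{itemize}
\end{lem}
\begin{IEEEproof}
(1) By Lemma \ref{tests}, $A,P,Y_i\to Y_{3-i}$. Hence
\[2+z(A,P)=h(A,P,Y_i)\le1+h(A,Y_i)=2+z(A).\]

(2) We have $z(Z|A)=0=z(A|Z)$, so $z(A)=z(Z)=1$.

(3) Since $R_j,Y_1\to Y_1,Y_2$ and $h(R_j,Y_1)\le2$, Remark \ref{facts}(a) gives $Y_1,Y_2\to R_j$. Also $P_j,Y_2\to R_j$. Submodularity now gives
\[h(R_j,Y_2)+h(P_j,Y_1,Y_2)\le h(P_j,Y_2)+h(Y_1,Y_2)\le4.\]
Therefore $h(R_j|Y_2)\le1-z(P_j)$. The last test gives
$1=h(Y_1|Y_2)\le\sum_jh(R_j|Y_2)$.
\end{IEEEproof}

\begin{exam}
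For the sum of three sources, the frame is $Z=X_1$, $Y_1=X_3$ and, up to sign, $Y_2=X_1+X_2$. The set $C$ is empty and $C'$ carries $X_2$. Each signal of type $1$ or $2$ is connected to only two sources, so it lies in the set called $\Pi$ in \cite{SYCF}. Implication and spanning gadgets therefore keep the network terminal-separable. A filter is connected to all three sources and reaches exactly two terminals. This is the smallest possible violation of terminal-separability, and it is what lets us bound $z$ from above by a constant.
\end{exam}

\subsection{Simulation of Arbitrary Networks}
\begin{defn}[Dependency System]
A \emph{dependency system} $\Sigma$ has variables $1,\dots,N$, a \emph{base} $[\kappa]$ with $1\le\kappa\le N$, and a list of \emph{rules} $I\to j$, where $\emptyset\ne I\subseteq[N]$ and $j\in[N]$. The list contains $[\kappa]\to j$ for every $j$.

A \emph{solution} over a finite alphabet $\cA$, with $|\cA|\ge2$, is a family of maps $f_j:\cA^\kappa\to\cA$ such that $f_1,\dots,f_\kappa$ are the coordinates and, for each rule $I\to j$, $f_j$ is a function of $(f_i)_{i\in I}$. It is \emph{linear over $\F$} if $\cA$ is an $\F$-vector space and the maps are linear.

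An \emph{approximate solution} is an almost entropic function $\rho$ on the subsets of $[N]$ such that $\rho(j)\le1$ for all $j$, $\rho([\kappa])=\kappa$, and $\rho(j|I)=0$ for each rule $I\to j$.
\end{defn}

\begin{rem}\label{general}
Consider any acyclic network with unit-capacity links, any number of unit-rate messages, and arbitrary message demands, in which all links and receivers are reachable from the sources. It defines a dependency system. The messages form the base, the links are the other variables, and the rules express encoding and decoding. The network and the system have the same solutions over every alphabet, and the same vector linear solutions.
\end{rem}

\begin{thm}[Simulation]\label{sim}
Let $\cP$ be reduced and not simple. From a dependency system $\Sigma$, one can construct in polynomial time a $\cP$-network $G(\Sigma)$ such that:
\begin{itemize}
\item[(1)] $G(\Sigma)$ is linearly solvable if and only if $\Sigma$ has a linear solution over $\F$;
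\item[(2)] $G(\Sigma)$ is solvable if and only if $\Sigma$ has a solution over an alphabet whose size is a power of $p$;
\item[(3)] $G(\Sigma)$ is asymptotically solvable if and only if $\Sigma$ has an approximate solution.
\end{itemize}
The network $G(\Sigma)$ is never scalar solvable.
\end{thm}

The code below adds a simulated variable to a symbol that must be decoded. This device also appears in the reductions of \cite{ESG,CG}. Here all variables share two such symbols, and their sizes must be enforced without choosing link capacities.

\begin{IEEEproof}
\emph{Step 1: An auxiliary system.} To control alphabet sizes, we extend $\Sigma$ to a system $\Sigma^+$. It has two more variables, $0$ and $*$, and base $I_0=\{0,1,\dots,\kappa\}$. Its rules are
\begin{itemize}
\item $I_0\to j$ and $\{j\}\to j$ for every variable $j$;
\item $I\cup\{0\}\to j$ for every rule $I\to j$ of $\Sigma$;
\item $[\kappa]\cup\{j\}\to0$ for $\kappa<j\le N$;
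\item $(I_0\setminus\{i\})\cup\{*\}\to i$ for $i\in I_0$.
\end{itemize}

\emph{Step 2: The network.} Start from $G_0$. For every variable $j$ of $\Sigma^+$, add a signal $P_j$ of type $1$ and a signal $Q_j$ of type $2$. For every $i\in I_0$, add a signal $W_i$ of type $1$. Write $P_I=\{P_j:j\in I\}$, and likewise $Q_I$. Add the following gadgets:
\begin{itemize}
\item an implication from $\{P_j\}$ to $Q_j$, for every $j$;
\item an implication from $Q_I$ to $P_j$, for every rule $I\to j$ of $\Sigma^+$;
\item an implication from $\{W_i\}$ to $Q_{i'}$, for all distinct $i,i'\in I_0$;
\item a spanning gadget on $P_{I_0}$;
\item a packing gadget on the pair $P_j,W_i$, for every $j$ and every $i\in I_0$.
\end{itemize}
The result is $G(\Sigma)$. Its size is polynomial in that of $\Sigma$.

\emph{Step 3: From solutions of $\Sigma$ to codes.} Let $\cA=\F^b$. Suppose we have a non-empty set $\Omega$ and maps $f_j:\Omega\to\cA$, $j\in[N]$, that obey the rules of $\Sigma$, with $(f_1,\dots,f_\kappa)$ injective. For $(a,\omega)\in\cA\times\Omega$, define
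\begin{align*}
u_0&=a,& u_j&=f_j(\omega)\quad(1\le j\le\kappa),\\
u_*&=\textstyle\sum_{i\in I_0}u_i,& u_j&=f_j(\omega)+a\quad(\kappa<j\le N).
\end{align*}
These maps obey the rules of $\Sigma^+$, and $(u_i)_{i\in I_0}$ determines $(a,\omega)$.

Put $\ell=(\kappa+1)b$ and $m=b+\lfloor\log_q|\Omega|\rfloor$, so that $m\le\ell$. We construct a zero-error $(m,\ell)$-code. View $\F^m$ as a subspace of $\F^\ell=\cA^{\kappa+1}$, and use the standard code on $G_0$ coordinatewise. Fix an injection of $\F^m$ into $\cA\times\Omega$, and evaluate the $u_j$ at the image of $Z$. Send
\begin{align*}
P_j&=Y_1+(u_j,0,\dots,0),\\
Q_j&=Y_2+(u_j,0,\dots,0),\\
W_i&=Y_1+\bigl(0,(u_{i'})_{i'\in I_0\setminus\{i\}}\bigr).
\end{align*}
Call the second summand the \emph{offset} of the signal.

We check the dependences required by Lemma \ref{tests}. In an implication from $A$ to $P$, the values of $Y_i$ and $A$ reveal the offsets of $A$. These determine the offset of $P$, and subtracting it from $P$ gives $Y_{3-i}$. In the spanning gadget, $Y_1$ and $P_{I_0}$ reveal $(u_i)_{i\in I_0}$, and hence $Z$.

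For a packing gadget, let $\pi$ be the map on $\cA^{\kappa+1}$ that keeps the first block and sets the others to zero. The two filters send
\begin{align*}
Y_2+(1-\pi)P_j&=Y_2+(1-\pi)Y_1,\\
Y_2+\pi W_i&=Y_2+\pi Y_1.
\end{align*}
Either filter together with $Y_1$ gives $Y_2$. Both together with $Y_2$ give $Y_1$. So all terminals decode.

Suppose $\Sigma$ has a solution over an alphabet whose size is a power of $p$. Some Cartesian power of it has alphabet size a power of $q$, so we may take $\Omega=\cA^\kappa$. Then $m=\ell$. If the solution is linear and the injection is the identity, the code is linear. This proves the ``if'' parts of (1) and (2).

Now let $\rho$ be an approximate solution. We use a result of Chan and Grant \cite[Prop.~3.2]{CG}. For any almost entropic $\rho$, there are finite random vectors $(U_1^\nu,\dots,U_N^\nu)$ and numbers $c_\nu>0$ with the following properties: every subvector is uniform on its support; $c_\nu H(U^\nu_I)\to\rho(I)$ for all $I$; and $H(U^\nu_j|U^\nu_I)=0$ whenever $I\ne\emptyset$ and $\rho(j|I)=0$.

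By taking independent copies, we may assume $c_\nu\to0$. Let $\Omega$ be the support of the whole vector. Since $\rho(j)\le1$, the support of each $U_j^\nu$ embeds in $\F^b$ for an integer $b$ with $b\log q=(1+o(1))/c_\nu$. The coordinates give maps $f_j$ as required above, and $\log_q|\Omega|=(\kappa+o(1))b$. Hence $m/\ell\to1$. This proves the ``if'' part of (3).

\emph{Step 4: From codes to solutions of $\Sigma$.} Take a profile of $G(\Sigma)$. The implication and spanning gadgets give
\begin{equation}\label{e1}
z(P_{I_0})=1,\qquad z(P_j|P_I)=0
\end{equation}
for every rule $I\to j$ of $\Sigma^+$. They also give $z(W_i)\ge z(P_{I_0\setminus\{i\}})$. By the chain rule,
\[\sum_{i\in I_0}z(P_i|P_{I_0\setminus\{i\}})\le z(P_{I_0})=1.\]
So $z(W_i)\ge1-1/(\kappa+1)$ for some $i$. The packing gadgets give $z(P_j)+z(W_i)\le1$. Therefore
\begin{equation}\label{e2}
z(P_j)\le\frac1{\kappa+1}\quad\text{for every }j.
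\end{equation}
For a scalar solution, $z$ takes integer values, and then (\ref{e2}) contradicts (\ref{e1}). So $G(\Sigma)$ is not scalar solvable.

For $I\subseteq[N]$, put $\rho(I)=(\kappa+1)z(P_I|P_0)$. This function is almost entropic. By (\ref{e1}) and (\ref{e2}), it is an approximate solution of $\Sigma$. This completes (3).

Finally, suppose the profile comes from a zero-error $(m,m)$-code. Then $Y_1,Y_2,Z$ are independent and uniform on $\F^m$. Condition on $Y_1=Y_2=0$. Each $P_j$ becomes a function of $Z$, with some range $\cA_j$. By (\ref{e1}), these functions obey the rules of $\Sigma^+$.

Let $J$ be $I_0$, or $[\kappa]\cup\{j\}$ with $\kappa<j\le N$, or $(I_0\setminus\{i\})\cup\{*\}$ with $i\in I_0$. By (\ref{e1}) and (\ref{e2}),
\[z(P_J)=1=\sum_{j\in J}z(P_j).\]
Thus, given any value of $(Y_1,Y_2)$, the members of $P_J$ are independent and determine $Z$. It follows that $Z\mapsto P_J$ is a bijection from $\F^m$ onto $\prod_{j\in J}\cA_j$. Comparing the choices of $J$ shows that all $\cA_j$ have the same size. That size is $q^{m/(\kappa+1)}$, an integer greater than one and hence a power of $p$.

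Restrict $Z$ to a non-empty level set of $P_0$. On it, $(P_1,\dots,P_\kappa)$ takes every value in $\cA_1\times\dots\times\cA_\kappa$ exactly once, and $P_1,\dots,P_N$ obey the rules of $\Sigma$. Identifying all the $\cA_j$ with one alphabet gives a solution of $\Sigma$. If the code is linear, the $\cA_j$ are vector spaces. We then use the level set $P_0=0$ and linear identifications, and obtain a linear solution. This completes (1) and (2).
\end{IEEEproof}

\subsection{Main Result}
We need the undecidability of network coding in a form that holds in every characteristic. The next lemma is a version of the results of Li \cite{Li} and of K\"uhne and Yashfe \cite{KY}, and its proof follows their ideas.

\begin{lem}\label{groups}
No algorithm distinguishes the dependency systems that have a linear solution over every finite field from those that have no solution over any alphabet.
\end{lem}
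\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{thm}[Dichotomy]\label{main}
Let $\cP$ be a reduced pattern over a finite field. If $r\le2$ or $\cD=\{V\}$, then the four notions of Definition \ref{notions} coincide on $\cP$-networks and are decidable in polynomial time. Otherwise, on $\cP$-networks:
\begin{itemize}
\item[(1)] linear solvability, solvability and asymptotic solvability are each undecidable;
\item[(2)] scalar solvability is NP-hard;
\item[(3)] no two of the four notions coincide.
\end{itemize}
\end{thm}
\begin{IEEEproof}
The first assertion follows from Theorem \ref{easy}. Assume that $\cP$ is not simple.

(1) Theorem \ref{sim} and Lemma \ref{groups} show that linear solvability and solvability are undecidable.

For asymptotic solvability, we use Yashfe's theorem \cite{Ya} that no algorithm decides whether the rank function of a given finite matroid is almost entropic. Deleting loops, we may assume that the matroid is loopless and has rank $\kappa\ge1$. Let $\Sigma$ have the elements as variables, one basis as its base, and a rule $I\to j$ whenever $j$ lies in the closure of $I$. In an approximate solution $\rho$, every basis has value $\kappa$. Since each element has value at most one, $\rho(I)=|I|$ for every independent set $I$. The rules then force $\rho$ to be the rank function. So $\Sigma$ has an approximate solution if and only if the matroid is almost entropic, and Theorem \ref{sim}(3) applies.

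(2) Given a CNF formula, add to $G_0$ a signal $P_\lambda$ of type $1$ for each literal $\lambda$. Put a spanning gadget on each pair of complementary literals, and a packing gadget on the literals of each clause.

In a scalar solution, every $z(P_\lambda)$ is $0$ or $1$. By Lemma \ref{gadgets}, the literals with $z(P_\lambda)=0$ include no complementary pair and meet every clause. So the formula is satisfiable.

Conversely, take a satisfying assignment. For a true literal, let $P_\lambda$ carry $Y_1$ and let its filters carry $Y_1+Y_2$. For a false literal, let $P_\lambda$ carry $Z$ and let its filters carry $Y_2$. By Lemma \ref{tests}, this extends the standard code to a scalar solution over $\F$.

(3) If $N=\kappa=1$, then $G(\Sigma)$ is linearly solvable but not scalar solvable. Connelly and Zeger give a network that is solvable over an alphabet of size $q^2$ but has no vector linear solution over any finite field \cite[Thms.~6.4, 6.8]{CZ}. They also give a network that is solvable over every finite field of characteristic other than $p$, but over no alphabet of size divisible by $p$ \cite[Lemmas~3.2, 3.3]{CZ}. Apply Remark \ref{general} and Theorem \ref{sim}. The first network yields a $\cP$-network that is solvable but not linearly solvable. The second yields one that is asymptotically solvable but not solvable, because the normalized entropy function of any solution is an approximate solution.
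\end{IEEEproof}

\begin{cor}\label{cases}
On acyclic networks with unit-capacity links and arbitrarily many terminals, the following hold over every finite field.
\begin{itemize}
\item[(1)] For the sum of $k$ sources of a fixed integer rate $c$, solvability is decidable if and only if $k=1$ or $(k,c)=(2,1)$.
\item[(2)] Let all terminals demand $MX$, where $X$ consists of $k$ unit-rate sources and $M$ is a fixed matrix with no zero column. Solvability is decidable if and only if $k\le2$ or $M$ has rank $k$.
\item[(3)] Fix messages of integer rates, an assignment of each message to a source, and a family of non-empty sets of messages that covers all messages. Let each terminal demand a set from this family. Solvability is decidable if and only if the total rate is at most two or the family has only one member.
\end{itemize}
\end{cor}
\begin{IEEEproof}
All these patterns are reduced, and the stated conditions say that they are simple. In (1), $r=kc$ and the demand has dimension $c$.
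\end{IEEEproof}

For instance, two multicast sessions are tractable at rates $(1,1)$, as shown in \cite{WS,SCFY}, and undecidable at rates $(1,2)$.

\section{Conclusions and Discussions}
We have classified the network coding problems on acyclic unit-capacity networks that are given by independent sources of fixed integer rates and a fixed list of linear demands. Maximum flow handles multicast, and region decomposition handles total rate two. Every other reduced pattern simulates arbitrary networks. For those patterns, an algorithmic criterion for solvability must restrict the topology or the number of terminals. The same is true of a polynomial-time criterion for scalar solvability, unless $\mathrm P=\mathrm{NP}$. Terminal-separability \cite{SYCF} is a restriction of this kind.

All codes constructed here have zero error, so the results also hold if asymptotic solvability is defined with zero error. The classification does not cover fractional rates, correlated sources, or a bounded number of terminals. Fractional rates bring further tractable cases: the sum of three sources, for example, can be delivered at rate $2/3$ whenever every source reaches every terminal \cite{RDS}.

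\appendices
\section{Proof of Lemma \ref{frame}}
We describe the standard code by giving each signal a \emph{standard vector} $v\in V$, meaning that it carries $X_v$. In an arbitrary profile, a signal need not be related to its standard vector.

\emph{Case 1: $D_*=V$.} Choose $D\in\cD$ with $D\ne V$, and put $D'=V$. Let $L$ be a hyperplane of $V$ containing $D$. Since $\dim L=r-1\ge2$ and $D\ne0$, the space $L$ has a basis whose first two vectors have their sum in $D$.

All signals in this case have all sources as parents. Create $Y_1$, $Y_2$ and a set $C$ of $r-3$ signals, whose standard vectors are this basis, in order. Create $Z$, with a standard vector outside $L$. Create a set $M$ of $\dim D$ signals, whose standard vectors form a basis of $D$. Put $C'=C\cup\{Y_2\}$. Add the tests
\begin{gather*}
M\Rightarrow D,\qquad C,Y_1,Y_2\Rightarrow D,\qquad C,Y_1,Y_2,Z\Rightarrow V,\\
C,M,Y_i,Z\Rightarrow V\quad(i=1,2).
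\end{gather*}
The standard code passes these tests and satisfies (3).

Take any profile. The $r$ signals $C,Y_1,Y_2,Z$ determine $V$, so they are independent and each has value one. This gives (1). By the first test and Remark \ref{facts}(a), $D\to M$. The last tests then give $h(C,D,Y_i)\ge r-1$. The second test gives $h(C,D,Y_1,Y_2)\le r-1$. Hence $C,D,Y_i\to Y_{3-i}$. Finally, $D'=V$ determines $Z$. This gives (2).

\emph{Case 2: $D_*\ne V$.} Put $D=D'=D_*$, and write $V_I=\sum_{i\in I}V_i$. Since $\cP$ is reduced,
\begin{equation}\label{a1}
D+V_{[k]\setminus\{j\}}=V\quad\text{for every }j\in[k].
\end{equation}
Choose $I\subseteq[k]$ maximal with $D+V_I\ne V$. By (\ref{a1}), at least two indices lie outside $I$, say $1$ and $2$. By maximality,
\begin{equation}\label{a2}
D+V_I+V_j=V\quad\text{for every }j\notin I.
\end{equation}
Let $\varphi:V\to\F$ be a non-zero linear map that vanishes on $D+V_I$. By (\ref{a2}), it is non-zero on each $V_j$ with $j\notin I$. For such $j$, choose a basis of $V_j$ on which $\varphi$ takes the value $1$ once and is otherwise $0$. For $j\in I$, choose any basis of $V_j$. List all these vectors as $b_1,\dots,b_r$, with $b_1\in V_1$, $b_2\in V_2$ and $\varphi(b_1)=\varphi(b_2)=1$.

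For each $i\in[r]$, create a signal $x_i$ with standard vector $b_i$, whose only parent is the source that owns $b_i$. For $i\ge2$, define $y_i$ as follows. If $\varphi(b_i)=0$, then $y_i$ is the signal $x_i$ itself. Otherwise, $y_i$ is a new signal with parents $x_1,x_i$ and standard vector $b_i-b_1$. The standard vectors of $y_2,\dots,y_r$ form a basis of $\ker\varphi$, which contains $D$. Put
\begin{gather*}
Z=x_1,\qquad Y_2=y_2,\qquad Y_1=y_3,\\
C=\{y_4,\dots,y_r\},\qquad C'=\{x_2\}\cup\{x_4,\dots,x_r\}.
\end{gather*}

Let $E_j$ be the set of signals $x_i$ whose parent is $s_j$. Add the tests
\[y_2,\dots,y_r\Rightarrow D,\qquad E_j\cup\{s_{j'}:j'\ne j\}\Rightarrow D\quad(j\in[k]).\]
The standard code passes them. It satisfies (3), since $C,Y_1,Y_2$ span $\ker\varphi$ and $C',Y_1,Z$ span $V$.

Take any profile. By the test for $j$ and (\ref{a1}), $E_j$ and the other sources determine $V_j$. Remark \ref{facts}(b), with $W=V_j$, gives $E_j\to V_j$. Hence $x_1,\dots,x_r$ determine $V$, so they are independent and each has value one.

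Let $K=\{x_i:\varphi(b_i)=0\}$. For $j=1,2$, the set $K\cup\{x_j\}$ contains $E_j$ and every $E_{j'}$ with $j'\in I$. So (\ref{a2}) gives
\begin{equation}\label{a3}
K,D,x_1\to V,\qquad K,D,x_2\to V.
\end{equation}

The signals $y_2,\dots,y_r$ include $K$ and determine $D$. By (\ref{a3}), the $r$ signals $C,Y_1,Y_2,Z$ determine $V$. The $r$ signals $C',Y_1,Z$ determine $x_1$ and every $y_i$, so they also determine $V$. Each of these two families is therefore independent, with every member of value one. This proves (1).

The set $C'\cup\{Y_1\}$ contains $K\cup\{x_2\}$. By (\ref{a3}), $C',D,Y_1\to Z$.

It remains to prove the first two relations of (2). Fix $i\in\{2,3\}$. Let $x_{-i}$ and $y_{-i}$ denote the families $x_1,\dots,x_r$ and $y_2,\dots,y_r$ with index $i$ omitted. The family $x_{-i}$ determines every source except the owner of $b_i$. By (\ref{a1}), $x_{-i},D\to V$, so $h(D|x_{-i})=1$. Since $x_{-i}\to y_{-i}$, we get $h(D|y_{-i})\ge1$. On the other hand, the first test gives
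\[h(D,y_i|y_{-i})=h(y_i|y_{-i})\le1.\]
Thus $y_{-i},D\to y_i$. For $i=2$ this is $C,D,Y_1\to Y_2$, and for $i=3$ it is $C,D,Y_2\to Y_1$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{groups}}
By Slobodskoi's theorem \cite{Sl}, no algorithm decides, given a finite group presentation and a word, whether the word is non-trivial in some finite quotient. Introduce symbols for the identity, for inverses of generators, and for prefixes of the relators and of the word. The problem then takes the following form. We are given a finite set $S$, elements $e,w\in S$, and a set of triples in $S^3$ that contains $(g,e,g)$ and $(e,g,g)$ for every $g\in S$. We must decide whether there are a finite group $\Gamma$ and a map $\theta:S\to\Gamma$ with $\theta(w)\ne1$ and $\theta(g)\theta(g')=\theta(g'')$ for every triple $(g,g',g'')$. Note that $\theta(e)=1$ is forced.

We construct a system $\Sigma$. A \emph{double variable} is a pair of variables, and a rule whose target is a double variable stands for two rules. The base consists of three double variables $a_1,a_2,a_3$. For each $g\in S$ and $ij\in\{12,23,13\}$, there is a double variable $g_{ij}$. There is also one single variable $\tau$. Besides the rules from the base, we require that
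\begin{itemize}
\item[(i)] any two of $a_i,a_j,g_{ij}$ determine the third;
\item[(ii)] $g_{12},g'_{23}\to g''_{13}$ for each triple $(g,g',g'')$;
\item[(iii)] $w_{12},e_{12},\tau\to a_1$.
\end{itemize}

Suppose $\Gamma$ and $\theta$ exist, and let $\F$ be any finite field. Let $\cA$ be the group algebra $\F[\Gamma]$, and let $\Gamma$ act on $\cA^2$ by right multiplication. Put $g_{ij}=a_i\theta(g)-a_j$. Rule (i) holds. Rule (ii) holds because $g''_{13}=g_{12}\theta(g')+g'_{23}$. Moreover, $w_{12}-e_{12}=a_1(\theta(w)-1)$. The kernel of $\theta(w)-1$ on $\cA^2$ has dimension $2|\Gamma|/\operatorname{ord}\theta(w)\le\dim\cA$. Let $\tau$ be a linear function of $a_1$ that is injective on this kernel. Then (iii) holds, and we have a linear solution.

Conversely, suppose $\Sigma$ has a solution over an alphabet $\cA$. By (i), $g_{ij}$ is a function of $(a_i,a_j)$ that is bijective in each argument. Each of its level sets is therefore the graph of a permutation of $\cA^2$. Let $\cB(g_{ij})$ be the set of these $|\cA|^2$ permutations. We compose permutations from left to right.

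Let $(g,g',g'')$ be a triple, $\beta\in\cB(g_{12})$ and $\gamma\in\cB(g'_{23})$. Both $g_{12}$ and $g'_{23}$ are constant on the points $(a,a\beta,a\beta\gamma)$, $a\in\cA^2$. By (ii), so is $g''_{13}$. Hence
\[\cB(g_{12})\,\cB(g'_{23})\subseteq\cB(g''_{13}),\]
and counting gives equality.

Rename the values of $a_2$, and then those of $a_3$, so that the identity lies in $\cB(e_{12})$ and in $\cB(e_{23})$. The triples $(g,e,g)$ and $(e,g,g)$ show that $\cB(g_{12})=\cB(g_{13})=\cB(g_{23})$. Call this set $\theta(g)$. Then $H=\theta(e)$ is a finite set of permutations closed under composition, so it is a group. For $\beta\in\theta(g)$, the same triples and counting give $\beta H=\theta(g)=H\beta$. So $\theta$ maps $S$ into the finite group $N(H)/H$, where $N(H)$ is the normalizer of $H$ in the symmetric group of $\cA^2$. This map respects all triples.

If $\theta(w)=H$, then $w_{12}$ and $e_{12}$ have the same level sets. On such a level set, $a_1$ takes $|\cA|^2$ values, while $\tau$ takes at most $|\cA|$. This contradicts (iii). Thus $\theta(w)$ is not the identity of $N(H)/H$.

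So $\Sigma$ has a linear solution over every finite field when the answer to the group problem is yes, and has no solution when it is no. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{ACLY} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 4, 2000.
\bibitem{LYC} S.-Y. R. Li, R. W. Yeung, and N. Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 2, 2003.
\bibitem{Rama} A. Ramamoorthy, ``Communicating the sum of sources over a network,'' in \emph{Proc. ISIT}, 2008.
\bibitem{WS} C.-C. Wang and N. B. Shroff, ``Pairwise intersession network coding on directed networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 8, 2010.
\bibitem{SCFY} W. Song, K. Cai, R. Feng, and C. Yuen, ``The complexity of network coding with two unit-rate multicast sessions,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 9, 2013.
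\bibitem{SD} S. Shenvi and B. K. Dey, ``A necessary and sufficient condition for solvability of a 3s/3t sum-network,'' in \emph{Proc. ISIT}, 2010.
\bibitem{SYCF} W. Song, C. Yuen, K. Cai, and R. Feng, ``Network coding for 3s/$n$t sum-networks,'' arXiv:1401.3941, 2014.
\bibitem{SCYF} W. Song, K. Cai, C. Yuen, and R. Feng, ``On the solvability of 3s/$n$t sum-network---a region decomposition and weak decentralized code method,'' arXiv:1502.00762, 2015.
\bibitem{LL} A. Rasala Lehman and E. Lehman, ``Complexity classification of network information flow problems,'' in \emph{Proc. SODA}, 2004.
\bibitem{BK} E. R. B\'erczi-Kov\'acs and Z. Kir\'aly, ``Network coding algorithms for multi-layered video broadcast,'' arXiv:1712.06435, 2017.
\bibitem{RD} B. K. Rai and B. K. Dey, ``On network coding for sum-networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 1, 2012.
\bibitem{KATW} S. Kamath, V. Anantharam, D. Tse, and C.-C. Wang, ``The two-unicast problem,'' arXiv:1506.01105, 2015.
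\bibitem{CG} T. H. Chan and A. Grant, ``Network coding capacity regions via entropy functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 9, 2014. Numbering follows arXiv:1201.1062.
\bibitem{Li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 6, 2023.
\bibitem{KY} L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465, 2022.
\bibitem{Ya} G. Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.
\bibitem{Sch} T. J. Schaefer, ``The complexity of satisfiability problems,'' in \emph{Proc. STOC}, 1978.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``A non-Shannon-type conditional inequality of information quantities,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 6, 1997.
\bibitem{FS} C. Fragouli and E. Soljanin, ``Information flow decomposition for network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 3, 2006.
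\bibitem{ESG} S. El Rouayheb, A. Sprintson, and C. N. Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' arXiv:0810.0068, 2008.
\bibitem{CZ} J. Connelly and K. Zeger, ``A class of non-linearly solvable networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 1, 2017. Numbering follows arXiv:1601.03803.
\bibitem{RDS} B. K. Rai, B. K. Dey, and S. Shenvi, ``Some bounds on the capacity of communicating the sum of sources,'' arXiv:0907.2090, 2009.
\bibitem{Sl} A. M. Slobodskoi, ``Unsolvability of the universal theory of finite groups,'' \emph{Algebra and Logic}, vol. 20, no. 2, 1981.
\end{thebibliography}
\end{document}
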